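\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{\it Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\YT}{\mathcal{Y}^{(T)}}
\newcommand{\BB}{\mathcal{B}}

\begin{document}

\title{SPDEs with space interactions: a short proof of existence,
uniqueness and positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic heat equation
$dY=(\frac12\Delta Y+\overline{Y})dt+h(t)Y\,dB(t)$ on $\RR^n$. Here $B$ is a
real Brownian motion, $h$ is bounded and deterministic, and
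$Y\mapsto\overline{Y}$ is a linear operator bounded on the Sobolev spaces
$\HH^k$, uniformly in $k$. The initial value is deterministic and belongs to
every $\HH^k$. We give an elementary proof of the theorem of Agram, Hilbert,
Makhlouf and \O ksendal that this equation has a unique solution, obtainable
by iteration. The solution is a scalar exponential martingale times a
deterministic series, and the iteration converges at a factorial rate. If
the operator preserves nonnegativity and the initial value is nonnegative,
then so is every term of the series, which gives their positivity theorem.
Finally, we solve explicitly a population model on $\RR^n$ with a constant
vaccination effort.
\end{abstract}

\section{Introduction}

The aim of this paper is to give a short proof of the existence, uniqueness
and positivity theorem for SPDEs with \emph{space interactions} of Agram,
Hilbert, Makhlouf \& \O ksendal \cite{AHMO}. In such an equation the growth
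of a density at a point is influenced by an average of the density over
other points. The basic average is
\begin{equation}\label{rho}
\overline{\varphi}(x)=\int_{\RR^n}\varphi(x+y)\rho(dy),
\end{equation}
where $\rho$ is a probability measure. The following model from \cite{AHMO},
taken here on the whole space and with a constant control, is a good one to
keep in mind.

\begin{example}\label{ex}\rm
Let $G\varphi(x)$ be the mean of $\varphi$ over the ball with centre $x$ and
a fixed radius $r>0$. The density $Y(t,x)$ of infected individuals evolves by
\begin{equation}\label{model}
dY=\big(\tfrac12\Delta Y+\alpha\,GY-uY\big)dt+\beta Y\,dB(t),
\qquad Y(0,x)=\xi(x);\quad x\in\RR^n.
\end{equation}
The constants $\alpha\geq0$, $u\geq0$ and $\beta$ measure the transmission
between neighbours, the vaccination effort and the strength of the noise.
\end{example}

We come back to this model in Section 4. Our main object is the equation
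\begin{equation}\label{spde}
Y(t,x)=\xi(x)+\int_0^t\big(LY(s,x)+\overline{Y}(s,x)\big)ds
+\int_0^th(s)Y(s,x)dB(s);\quad t\in[0,T],
\end{equation}
where $x\in\RR^n$, $L=\frac12\Delta$, the function $h$ is bounded and
deterministic, and $\xi$ is deterministic with square integrable derivatives
of all orders. The bar may be any linear operator satisfying the Sobolev
bound \eqref{bar} below. Theorem 2.1 of \cite{AHMO} states that \eqref{spde}
has a unique solution, and that this solution is the limit of the scheme in
which $\overline{Y}$ is taken from the previous step. Theorem 3.2 of
\cite{AHMO} states that, for an average, $\xi\geq0$ implies $Y\geq0$.

Our proof rests on one observation. After division by the exponential
martingale $M$ of $\int h\,dB$, the equation and the scheme become
\[
y=a+Wy\qquad\text{and}\qquad y_m=a+Wy_{m-1},
\]
with the same deterministic function $a$ and the same deterministic operator
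$W$. The norm of $W^m$ is at most $(C_1T)^m/m!$, where $C_1$ is the constant
in \eqref{bar}. This single estimate gives existence, uniqueness and
convergence on all of $[0,T]$, and positivity can be read off from
$Y=M\sum_jW^ja$.

\begin{remark}\rm
The proof in \cite{AHMO} starts from a general existence theorem for SPDEs
\cite{GM}. It then uses the Burkholder--Davis--Gundy inequality in Hilbert
space, a sum over all Sobolev orders to absorb a loss of two derivatives, a
contraction on a short time interval, and continuation. Positivity has a
separate proof, by Wick calculus in the Hida space and the Gjessing--Benth
lemma. None of these steps is needed here. From stochastic calculus we use
only It\^o's formula for real-valued processes and Doob's $L^2$ inequality.
From analysis we use the heat kernel and the Sobolev embedding.
\end{remark}

There are two established ways of approaching an equation like \eqref{spde}.
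The first is the general theory of mild solutions, based on stochastic
convolutions and a fixed point argument; see Da Prato \& Zabczyk \cite{DZ}.
Positivity then requires its own argument, such as the regularisation and
infinite-dimensional It\^o formula of Marinelli \& Scarpa \cite{MS}.

The second, which we follow, is to remove the noise by a change of unknown.
This idea goes back to Doss \cite{D} and Sussmann \cite{S}. For SPDEs with
linear multiplicative noise we refer to \cite[Chapter 6]{DZ}, Dozzi \&
L\'opez-Mimbela \cite{DL} and Barbu \& R\"ockner \cite{BR}. A Wick version of
the integrating factor appears in \cite[Section 3]{AHMO}. The closest earlier
result we know is that of Lototsky \cite[Proposition 2.3]{L}, who uses the
same factor $M$ to match classical solutions of homogeneous local SPDEs with
those of deterministic PDEs. The series $\sum_jW^ja$ and its factorial bound
are those of the Dyson--Phillips expansion; see Phillips \cite{P} and Engel
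\& Nagel \cite[Section III.1]{EN}. Thus both devices are classical. Our
contribution is to apply them to the nonlocal equation and to its iteration
scheme together, so that the two theorems of \cite{AHMO} have one short
proof. No theorem from the works just cited is assumed.

The paper is arranged as follows:
\begin{itemize}
\item In Section 2 we fix the notation and solve the equation in which
$\overline{Y}$ is replaced by a given smooth source (Lemma \ref{lem}).
\item In Section 3 we prove existence, uniqueness and convergence of the
iteration, with an explicit rate (Theorem \ref{main}). We deduce positivity
when the bar preserves nonnegativity (Theorem \ref{pos}).
\item In Section 4 we compute the solution of Example \ref{ex}. The maximum
principles of \cite{AHMO} are a separate subject and are not treated in this
paper.
\end{itemize}

\section{The non-homogeneous stochastic heat equation}

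Fix $T>0$ and a real Brownian motion $B$ on a filtered probability space
satisfying the usual conditions. Let $h:[0,T]\to\RR$ be a bounded
deterministic Borel function, and put
\[
M(t)=\exp\Big(\int_0^th(s)dB(s)-\frac12\int_0^th^2(s)ds\Big).
\]
The paths of $M$ are continuous and strictly positive, and $M(0)=1$.

For $k=0,1,2,\dots$ let $\HH^k$ be the Sobolev space on $\RR^n$ with norm
$|f|_k=\sum_{|\nu|\leq k}\|\partial^\nu f\|_{L^2}$, and let
$\HH=\bigcap_k\HH^k$. By the Sobolev embedding, functions in $\HH$ are
smooth, and convergence in $\HH^k$ with $k>n/2$ implies uniform convergence.
Let $\BB$ be the space of functions $w:[0,T]\to\HH$ which are Borel in each
$\HH^k$ and satisfy
\[
[w]_k:=\sup_{t\leq T}|w(t)|_k<\infty\quad\text{for all }k.
\]
This space is complete for the family of norms $[\,\cdot\,]_k$. Time
integrals of such functions are Bochner integrals in each $\HH^k$, and so can
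be evaluated pointwise in $x$.

By a \emph{field} we mean a progressively measurable $\HH$-valued process
whose paths lie in $\BB$ a.s. As in \cite{AHMO}, $\YT$ is the space of fields
with
\[
\|Y\|_{T,k}:=\EE\big[[Y]_k^2\big]^{1/2}<\infty\quad\text{for all }k,
\qquad\text{and we put}\quad
\|Y\|_T^2:=\sum_{k=1}^\infty2^{-k}\|Y\|_{T,k}^2 .
\]
The last sum need not be finite on $\YT$. Theorem \ref{main} therefore covers
both $\YT$ and its subspace where $\|\cdot\|_T<\infty$. A function
$\xi\in\HH$ is regarded as a field constant in $t$. A field \emph{solves} an
equation such as \eqref{spde} if, for each $x$, the equation holds a.s.\ for
all $t\in[0,T]$. Uniqueness is understood up to indistinguishability.

The heat semigroup is given by $P_0f=f$ and
\[
P_tf(x)=(2\pi t)^{-n/2}\int_{\RR^n}f(x+y)e^{-|y|^2/2t}dy;\quad t>0.
\]
For $f\in\HH$ the map $t\mapsto P_tf$ is continuous in each $\HH^k$, and
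\begin{equation}\label{heat}
|P_tf|_k\leq|f|_k,\qquad P_tf-f=\int_0^tLP_rf\,dr .
\end{equation}
Indeed, $P_t$ multiplies the Fourier transform by $e^{-t|\zeta|^2/2}$.

\begin{lemma}\label{lem}
Let $\xi\in\HH$ and let $K$ be a field. Then exactly one field $Y$ solves
\begin{equation}\label{nonhom}
dY=(LY+K)dt+h(t)Y\,dB(t),\qquad Y(0)=\xi,
\end{equation}
and it is given by
\begin{equation}\label{duhamel}
\frac{Y(t)}{M(t)}=P_t\xi+\int_0^tP_{t-s}\frac{K(s)}{M(s)}\,ds .
\end{equation}
\end{lemma}

\dproof
Put $y=Y/M$ and $g=K/M$. We have $dM=hM\,dB$ and
$d(1/M)=(h^2dt-h\,dB)/M$. Fix $x$. If $Y$ solves \eqref{nonhom}, the product
rule gives
\[
dy=(Ly+g)dt+hy\,dB+y(h^2dt-h\,dB)-h^2y\,dt=(Ly+g)dt .
\]
Conversely, if $dy=(Ly+g)dt$, then $d(My)=(LY+K)dt+hY\,dB$. Hence
\eqref{nonhom} is equivalent to
\begin{equation}\label{pde}
y(t)=\xi+\int_0^t\big(Ly(s)+g(s)\big)ds;\quad t\in[0,T],\quad\text{a.s.}
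\end{equation}
One null set serves for all $x$: take the union over rational $x$, and use
that both sides of \eqref{pde} are continuous in $x$.

It remains to solve \eqref{pde} in $\BB$ for a fixed path $g\in\BB$. Let $y$
be the right side of \eqref{duhamel}. It belongs to $\BB$ by \eqref{heat},
and it is continuous in $t$ and adapted. By Fubini's theorem and
\eqref{heat},
\begin{align*}
\int_0^tLy(r)dr&=\int_0^tLP_r\xi\,dr+\int_0^t\int_s^tLP_{r-s}g(s)\,dr\,ds\\
&=P_t\xi-\xi+\int_0^t\big(P_{t-s}g(s)-g(s)\big)ds
=y(t)-\xi-\int_0^tg(s)ds,
\end{align*}
which is \eqref{pde}. The difference $w$ of two solutions in $\BB$ satisfies
$w(t)=\int_0^tLw(s)ds$. So $w$ is continuous in $\HH^2$, hence $C^1$ in
$L^2$, and $\frac{d}{dt}|w|_0^2=2(w,Lw)_{L^2}=-\|\nabla w\|_{L^2}^2\leq0$.
Since $w(0)=0$, we get $w=0$.
\fproof

\section{Solutions of SPDEs with space interactions, \\ and their positivity}

From now on $\varphi\mapsto\overline{\varphi}$ is a linear map of $\HH$ into
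itself such that, for some constant $C_1$,
\begin{equation}\label{bar}
|\overline{\varphi}|_k\leq C_1|\varphi|_k\quad\text{for all }\varphi\in\HH
\text{ and all }k.
\end{equation}
By Minkowski's inequality, \eqref{rho} satisfies this with $C_1=1$. We do not
assume that the bar commutes with translations or with $L$. For $\xi\in\HH$
and $w\in\BB$ define $a,Ww\in\BB$ by
\[
a(t)=P_t\xi,\qquad (Ww)(t)=\int_0^tP_{t-s}\overline{w(s)}\,ds,
\]
and put $q=\int_0^Th^2(s)ds$ and $\kappa=3e^{5q}$. The next result contains
Theorem 2.1 of \cite{AHMO}.

\begin{theorem}\label{main}
Let $\xi\in\HH$ be deterministic, let $h$ be bounded and deterministic, and
let the bar be linear and satisfy \eqref{bar}.
\begin{itemize}
\item[(i)] Equation \eqref{spde} has a unique solution $Y\in\YT$, namely
\begin{equation}\label{formula}
Y(t,x)=M(t)v(t,x),\qquad v=\sum_{j=0}^\infty W^ja .
\end{equation}
The function $v$ is deterministic, and
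$\|Y\|_{T,k}\leq\kappa e^{C_1T}|\xi|_k$ for all $k$.
\item[(ii)] For any deterministic $Y_0\in\YT$, the equations
\[
dY_m=\big(LY_m+\overline{Y}_{m-1}\big)dt+h(t)Y_m\,dB(t),\qquad
Y_m(0)=\xi;\quad m=1,2,\dots
\]
determine a unique sequence in $\YT$. It converges to $Y$, and for all $k$
\begin{equation}\label{rate}
\|Y_m-Y\|_{T,k}\leq\kappa\,\frac{(C_1T)^m}{m!}
\big([Y_0]_k+e^{C_1T}|\xi|_k\big).
\end{equation}
\item[(iii)] If $\|\xi\|_T<\infty$, then $\|Y\|_T<\infty$. If also
$\|Y_0\|_T<\infty$, then $\|Y_m\|_T<\infty$ and $\|Y_m-Y\|_T\to0$.
\end{itemize}
\end{theorem}

\dproof
By \eqref{heat} and \eqref{bar} we have
$|Ww(t)|_k\leq C_1\int_0^t|w(s)|_kds$. Induction gives
$|W^mw(t)|_k\leq[w]_k(C_1t)^m/m!$, so that
\begin{equation}\label{key}
[W^mw]_k\leq\frac{(C_1T)^m}{m!}[w]_k;\quad w\in\BB.
\end{equation}
We also need the ratio $R=\max_{[0,T]}M/\min_{[0,T]}M$. Note that
$\max M\leq R$, because $M(0)=1$. The martingale $N(t)=\int_0^th\,dB$ is
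centred Gaussian, $N(T)$ has variance $q$, and
$\log R\leq2\sup|N|+q/2$. Doob's $L^2$ inequality for the submartingale
$e^{2|N|}$ gives
\begin{equation}\label{R}
\EE[R^2]\leq4e^{q}\,\EE\big[e^{4|N(T)|}\big]\leq8e^{9q}\leq\kappa^2 .
\end{equation}

(i): By \eqref{key}, the series $v$ converges in $\BB$ and satisfies
$v=a+Wv$ and $[v]_k\leq e^{C_1T}|\xi|_k$. Apply Lemma \ref{lem} with
$K=\overline{Y}$. Since $\overline{Y}/M=\overline{Y/M}$, a field $Y$ solves
\eqref{spde} if and only if $y=Y/M$ satisfies
\[
y=a+Wy\quad\text{a.s.}
\]
Thus $Mv$ is a solution. For any solution we have $y-v=W(y-v)=W^m(y-v)$ for
all $m$, so $y=v$ by \eqref{key}. Finally, $[Mv]_k\leq Re^{C_1T}|\xi|_k$, and
\eqref{R} gives the bound on $\|Y\|_{T,k}$.

(ii): Lemma \ref{lem} with $K=\overline{Y}_{m-1}$ determines the field $Y_m$,
and shows that $y_m=Y_m/M$ satisfies $y_m=a+Wy_{m-1}$. Subtracting $v=a+Wv$
and iterating, we get
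\[
Y_m-Y=M\,W^m\big(Y_0/M-v\big).
\]
By \eqref{key}, applied to each path,
\[
[Y_m-Y]_k\leq\max M\;\frac{(C_1T)^m}{m!}\Big(\frac{[Y_0]_k}{\min M}+[v]_k\Big)
\leq R\,\frac{(C_1T)^m}{m!}\big([Y_0]_k+e^{C_1T}|\xi|_k\big).
\]
Now \eqref{R} gives \eqref{rate}, and in particular $Y_m\in\YT$.

(iii): The constants in (i) and (ii) do not depend on $k$. Square these
bounds, multiply by $2^{-k}$ and sum over $k$.
\fproof

Formula \eqref{formula} also gives Theorem 3.2 of \cite{AHMO}, together with
a lower bound.

\begin{theorem}[Positivity]\label{pos}
In the setting of Theorem \ref{main}, suppose that $\varphi\geq0$ implies
$\overline{\varphi}\geq0$, as is the case for the average \eqref{rho}. If
$\xi\geq0$, then a.s.
\[
Y(t,x)\geq M(t)P_t\xi(x)\geq0\quad\text{for all }(t,x)\in[0,T]\times\RR^n.
\]
If moreover $\xi\not\equiv0$, then a.s.\ $Y(t,x)>0$ for all $t\in(0,T]$ and
all $x$.
\end{theorem}

\dproof
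Both $P_t$ and the bar preserve nonnegativity, hence so does $W$. The series
\eqref{formula} converges uniformly and has nonnegative terms, so $v\geq a$.
The last claim holds because the heat kernel is strictly positive.
\fproof

\begin{remark}\rm
The following points relate our hypotheses to those of \cite{AHMO}.
\begin{itemize}
\item[(a)] In \cite{AHMO} the bar is called an averaging operator. Its
linearity is used there when \eqref{bar} is applied to a difference, and its
preservation of nonnegativity when the iterates are shown to be nonnegative.
We have made both properties explicit. The bound \eqref{bar} alone does not
give positivity. Take $\overline{\varphi}(x)=-\varphi(x+e)$ with $e\neq0$,
and $\xi=f^4$ with $f\in\HH$ and $f(0)=0\neq f(e)$. Then $v(0,0)=0$ and
$\partial_tv(0,0)=-\xi(e)<0$, so $Y(t,0)<0$ for small $t>0$.

\item[(b)] The contraction in \cite{AHMO} is carried out in the norm
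$\|\cdot\|_T$, whose finiteness is a strong restriction. If
$\|\xi\|_T<\infty$, then $\int|\zeta_i|^{2k}|\widehat{\xi}|^2d\zeta=O(2^k)$
for each $i$, so $\widehat{\xi}$ is supported in $[-\sqrt2,\sqrt2]^n$ and
$\xi$ is analytic. Parts (i) and (ii) of Theorem \ref{main} do not need this
restriction. They apply, for instance, to every smooth initial density with
compact support.

\item[(c)] Lemma \ref{lem} takes the place of the auxiliary Theorem 3.1 of
\cite{AHMO}. That theorem is stated for square integrable sources, whereas
ours are smooth in $x$, as are all the sources needed above. Square
integrability alone cannot give a solution in $\YT$: for $h=0$, equation
\eqref{nonhom} forces $\int_0^tK(s)ds\in\HH$.
\end{itemize}
\end{remark}

\begin{remark}\rm
Linearity can be weakened to $\overline{0}=0$ and
$|\overline{\varphi}-\overline{\psi}|_k\leq C_1|\varphi-\psi|_k$ for all $k$.
Replace $y\mapsto a+Wy$ by the pathwise map
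\[
\Phi(y)(t)=a(t)+\int_0^tM(s)^{-1}P_{t-s}\overline{M(s)y(s)}\,ds .
\]
The factors $M(s)$ cancel in the Lipschitz estimate, so \eqref{key} becomes
$[\Phi^m(y)-\Phi^m(z)]_k\leq[y-z]_k(C_1T)^m/m!$. Since $\Phi(0)=a$, the
series $v=\sum_{j\geq0}(\Phi^{j+1}(0)-\Phi^j(0))$ converges to an adapted
fixed point with $[v]_k\leq e^{C_1T}|\xi|_k$. Uniqueness and \eqref{rate}
follow as before. Under the sign conditions of Theorem \ref{pos} we have
$\Phi^j(0)\geq a$ for $j\geq1$, so $v\geq a$. Hence both theorems hold with
this $v$, which may now be random.
\end{remark}

\section{Application to a population with constant vaccination effort}

Consider Example \ref{ex} with an integrable $\xi\in\HH$ such that $\xi\geq0$
and $\xi\not\equiv0$. A field $Y$ solves \eqref{model} if and only if
$e^{ut}Y$ solves \eqref{spde} with $\overline{\varphi}=\alpha G\varphi$ and
$h=\beta$. The convolutions $G$ and $P_t$ commute, so induction gives
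$W^ja(t)=\frac{(\alpha t)^j}{j!}G^jP_t\xi$. As $T$ is arbitrary, Theorems
\ref{main} and \ref{pos} show that the solution is
\[
Y(t,x)=e^{\beta B(t)-(u+\frac12\beta^2)t}
\sum_{j=0}^\infty\frac{(\alpha t)^j}{j!}G^jP_t\xi(x);\quad t\geq0,
\]
and that it is strictly positive for $t>0$. Both $G$ and $P_t$ preserve the
integral of a nonnegative function. By Tonelli's theorem, the total number of
infected individuals is therefore
\[
\int_{\RR^n}Y(t,x)dx
=e^{\beta B(t)+(\alpha-u-\frac12\beta^2)t}\int_{\RR^n}\xi(x)dx .
\]
Since $B(t)/t\to0$ a.s., this number tends a.s.\ to $0$ if
$u>\alpha-\frac12\beta^2$, and to infinity if $u<\alpha-\frac12\beta^2$.

\end{document}
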